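# A short proof of the Mnif–Pham duality theorem for stochastic optimization under constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the duality theorem of Mnif and Pham (2001) for utility maximization under convex constraints and an American-type state constraint. As in their statement, we assume an asymptotic elasticity condition and, for the verification and conjugacy assertions, attainment in the dual problem. We drop one of their integrability conditions. We require the reference process to be locally bounded from above: their argument tacitly uses consequences of this property, and the statement is false if it is simply omitted. Beyond textbook material, we rely only on the optional decomposition theorem of Föllmer and Kramkov (1997), which the original proof also uses.

*MSC:* 93E20; 91G10

*Keywords:* Stochastic optimization; State constraints; Convex duality; Singular control

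## 1. Introduction

Many questions of portfolio choice, hedging and reinsurance take the form

$$\text{maximize } E[U(X_T)]\quad\text{over } X\in\mathscr X(x)\text{ with } X_t\ge0,\ 0\le t\le T, \tag{1.1}$$

where $U$ is a random concave function and $\mathscr X(x)$ is a family of wealth processes with initial capital $x$. The dual approach to such problems was developed by Karatzas et al. (1991), Cvitanić and Karatzas (1992) and Kramkov and Schachermayer (1999). In complete markets, He and Pagès (1993) and El Karoui and Jeanblanc (1998) accounted for the constraint at intermediate dates by multiplying the martingale density $Z$ by a nonincreasing process $D$. Mnif and Pham (2001), hereafter MP, extended this to predictably convex families of semimartingales in their Theorem 5.1.

Later work treats neighbouring problems on larger dual domains. Westray and Zheng (2010) and Larsen and Žitković (2013) use finitely additive measures for portfolio constraints, without the American constraint. Mostovyi and Sîrbu (2020) treat the American constraint without portfolio constraints. For the theorem of MP itself, the original proof is the only one we know.

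In this paper we shorten that proof in three ways.

* We minimize over the whole cone of products $yZD$. Adding a small element to a minimizer shows that the candidate solution is feasible, and shrinking the minimizer gives the budget equality. The dual value function is never differentiated. The same argument excludes a zero multiplier and gives both conjugacy relations.
* We write $D$ as an average of indicators of stochastic intervals. One formula then gives the budget inequality and both representations of the optimal wealth. The singular perturbation of $D$ in Lemma 6.7 of MP is no longer needed.
* The martingale factor of a sum of two dual elements is a self-financing portfolio of their martingale factors. This replaces the bracket computations in Lemma 6.3 of MP by one product rule.

Several ingredients are borrowed. Perturbing a dual minimizer goes back to Karatzas et al. (1991), and an unnormalized dual cone is used, for example, by Westray and Zheng (2010). The link between $D$ and stopping times appears in El Karoui and Jeanblanc (1998) and Mostovyi and Sîrbu (2020, Remark 3.8). The product rule is the numéraire invariance of Geman et al. (1995). From MP we keep the Snell envelope route to superreplication, the approximation of stopping times, the choice of factors for a sum and the elasticity estimate. All of these are proved below, and no result of MP is used.

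Section 2 sets up the problem. Section 3 states the theorem and shows why a local boundedness condition is needed. Section 4 contains the proof. The Appendix checks a hypothesis of the optional decomposition theorem that MP also need but do not verify.

## 2. The optimization problem

We work on $(\Omega,\mathscr F,P)$ with a filtration $(\mathscr F_t)_{0\le t\le T}$ satisfying the usual conditions, with $\mathscr F_0$ trivial and $\mathscr F_T=\mathscr F$. Processes other than integrands are adapted and càdlàg. Let $\mathscr I$ be the set of nondecreasing processes null at $0$, and $\mathscr I_p$ the subset of predictable ones. We write $A\prec A'$ if $A'-A\in\mathscr I$.

Let $\tilde{\mathscr X}$ be a family of semimartingales null at $0$, closed in the semimartingale topology, such that

$$\int\zeta\,d\tilde X^1+\int(1-\zeta)\,d\tilde X^2\in\tilde{\mathscr X}-\mathscr I \tag{2.1}$$

for $\tilde X^1,\tilde X^2\in\tilde{\mathscr X}$ and predictable $0\le\zeta\le1$. Fix a reference process $\tilde X^0\in\tilde{\mathscr X}$. Let $\tilde{\mathscr X}^0$ be the set of elements of $\tilde{\mathscr X}-\tilde X^0$ that are locally bounded from below.

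Let $Z\ge0$ be a local martingale with $Z_0=1$. Call $A\in\mathscr I_p$ a *majorant* for $Z$ if $Z(V-A)$ is a local supermartingale for all $V\in\tilde{\mathscr X}^0$. The least majorant for the order $\prec$ is the *upper variation* $A^Z$.

If $B$ has finite variation, then $ZB-\int Z\,dB$ is a local martingale. So is $ZB-\int Z_-\,dB$ if $B$ is also predictable (Jacod and Shiryaev, 2003, I.4.49). Hence $A$ is a majorant if and only if

$$ZV-\int Z_-\,dA\ \text{ is a local supermartingale for all } V\in\tilde{\mathscr X}^0. \tag{2.2}$$

If $Z>0$ has a majorant $A$, then $A^Z$ exists. Indeed, the drift of $ZV$ is $\int Z_-\,d\beta^V$ with $\beta^V$ predictable and $\beta^V\prec A$. So $A^Z=\int a\,dA$, where $a$ is the essential supremum under $P\otimes dA$ of the predictable densities $(d\beta^V)^+/dA\le1$.

Let $\mathscr P^0_{\rm loc}$ be the set of $Z$ with bounded upper variation. We identify a probability $Q\sim P$ with its density process. Let $\bar{\mathscr P}^0$ be the set of $Q\sim P$ that have a majorant, and let $\mathscr P^0=\bar{\mathscr P}^0\cap\mathscr P^0_{\rm loc}$. We assume throughout:

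**(H0)** $\mathscr P^0\ne\emptyset$.

**(H′1)** $\tilde X^0$ has finite variation, and $E\int_0^TZ\,|d\tilde X^0|<\infty$ for all $Z\in\mathscr P^0_{\rm loc}$.

**(H2)** $\tilde X^0$ is locally bounded from above.

The first two conditions are those of MP. For the third, see Remark 3.2. For $Z\in\mathscr P^0_{\rm loc}$ put

$$B^Z=\tilde X^0+A^Z,\qquad K^Z=\int_0^TZ\,|dB^Z|.$$

Localizing $ZA^Z-\int Z\,dA^Z$ gives $E\int_0^TZ\,dA^Z\le\|A^Z_T\|_\infty$. Thus $K^Z\in L^1(P)$.

Given a strictly positive process $S^0$ and $x\in\mathbb R$, let $\mathscr X_+(x)$ be the set of nonnegative processes $S^0(x+\tilde X)$ with $\tilde X\in\tilde{\mathscr X}$. Let $\mathscr C_+(x)$ be the set of random variables $H$ with $0\le H\le X_T$ for some $X\in\mathscr X_+(x)$.

The objective $U:[0,\infty)\times\Omega\to\mathbb R\cup\{-\infty\}$ is measurable. In its first variable it is upper semicontinuous, concave and nondecreasing on its domain. The interior of the domain is $(0,\bar x)$, where $\bar x\le\infty$ is random. The static and dynamic problems, (4.1) and (2.9) in MP, are

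$$J(x)=\sup_{H\in\mathscr C_+(x)}E[U(H)]=\sup_{X\in\mathscr X_+(x)}E[U(X_T\wedge\bar x)]. \tag{2.3}$$

For $H$ with values in $[0,\infty]$, define

$$v(H)=\sup_{Q\in\mathscr P^0,\ \tau}E^Q\Big[\frac H{S^0_T}1_{\tau=T}-B^Q_\tau\Big],$$

where $\tau$ ranges over stopping times with values in $[0,T]$.

**Theorem 2.1** (Föllmer and Kramkov, 1997, Theorem 4.1). *Let $\mathscr S\ni0$ be a family of semimartingales, null at $0$ and locally bounded from below, that is stable under predictable convex combinations. Suppose that $\mathscr S$ contains the limit of each sequence in $\mathscr S$ that is uniformly bounded from below and converges in the semimartingale topology. Define majorants and upper variations $A^Q$ with $\mathscr S$ in place of $\tilde{\mathscr X}^0$, and suppose that some $Q\sim P$ has a majorant.*

*If $R$ is locally bounded from below and $R-A^Q$ is a local $Q$-supermartingale for every such $Q$, then $R-R_0\in\mathscr S-\mathscr I$.*

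Like MP, we use the conclusion for $\tilde{\mathscr X}^0$. The theorem applies directly when (2.1) holds without the term $-\mathscr I$. The Appendix covers the remaining case.

**Proposition 2.1.** *If $v(H)\le x<\infty$, then $H\in\mathscr C_+(x)$.*

**Proof.** Put $g_t=(H/S^0_T)1_{t=T}-\tilde X^0_t$. Then $\sup_t|g_t|$ is integrable under each $Q\in\mathscr P^0$.

We can paste $Q,Q'\in\bar{\mathscr P}^0$ at a stopping time $\sigma$ by using the density $Z_\sigma Z'_T/Z'_\sigma$. Drifts, and hence the increments of the upper variation, are then those of $Q$ up to $\sigma$ and those of $Q'$ afterwards. In particular, $\mathscr P^0$ is stable under pasting, and the family in

$$R_t=\operatorname*{ess\,sup}_{Q\in\mathscr P^0,\ \tau\ge t}E^Q[g_\tau-A^Q_\tau+A^Q_t\mid\mathscr F_t]$$

is directed upwards. Pasting at $t$ and monotone convergence give $E^Q[R_t-A^Q_t\mid\mathscr F_s]\le R_s-A^Q_s$ for $s\le t$ and $Q\in\mathscr P^0$.

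Replace $R$ on $[0,T)$ by its right limits along the rationals. This makes $R$ càdlàg and preserves the supermartingale properties and the inequalities $R\ge g$ and $R_0\le x$. By (H2), $R$ is locally bounded from below.

For $Q\in\bar{\mathscr P}^0$, the predictable process $A^Q$ is bounded up to each time of a localizing sequence. Pasting $Q$ with an element of $\mathscr P^0$ at these times shows that $R-A^Q$ is a local $Q$-supermartingale. Optional decomposition now gives $\tilde X\in\tilde{\mathscr X}$ with $g\le R\le x+\tilde X-\tilde X^0$. Thus $X=S^0(x+\tilde X)$ is nonnegative and $X_T\ge H$. □

## 3. Dual singular formulation

Suppose that $U$ is $C^1$ and strictly concave on $(0,\bar x)$, with $U'(\bar x-)=0$. If $\bar x=\infty$, we read $U(\bar x)$ as a limit. We use the convention $0\cdot\infty=0$. For $y\ge0$ let

$$\tilde U(y)=\sup_{z>0}[U(z)-zy],$$

and let $I(y)$ be the unique maximizer in $[0,\bar x]$. Thus $I$ is the inverse of $U'$, extended by $I(0)=\bar x$ and by $I(y)=0$ for $y\ge U'(0)$. It is continuous and nonincreasing. Since $\tilde U(a)\ge U(I(b))-aI(b)$,

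$$\tilde U(b)\le\tilde U(a)+(a-b)I(b),\qquad a\ge0,\ b>0. \tag{3.1}$$

Let $\mathscr D$ be the set of continuous nonincreasing processes $D\ge0$ with $D_0=1$. For $y\ge0$, the dual problem is

$$\tilde J(y)=\inf_{Z\in\mathscr P^0_{\rm loc},\ D\in\mathscr D}E\Big[\tilde U(yY_T)+y\int_0^TZD\,dB^Z\Big],\qquad Y=\frac{ZD}{S^0}. \tag{3.2}$$

In particular, $\tilde J(0)=E[U(\bar x)]$. MP write the integral $\int ZD\,dB^Z$ as $\int Y\,dX^0+\int Y\,dA^0(Y)$.

**Assumption 3.1.** (i) There are $\gamma\in(0,1)$, $\Lambda\in L^1$ and a random $x_0\in\operatorname{dom}U$, with $x_0/S^0_T\in L^\infty$ and $U(x_0)\in L^1$, such that a.s.

$$zU'(z)\le\gamma U(z)+\Lambda\quad\text{for all }z\in\operatorname{dom}U\text{ with }z\ge x_0.$$

(ii) For every $\varepsilon>0$ there is a constant $\delta\in[0,\varepsilon)$ with $\delta S^0_T\in\operatorname{dom}U$ and $U(\delta S^0_T)\in L^1$.

**Theorem 3.1.** *Suppose that* (H0), (H′1), (H2) *and Assumption* 3.1 *hold, and that $\tilde J(y)<\infty$ for some $y>0$.*

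(1) *If $v(\bar x)\le x<\infty$, then $\bar x$ solves the static problem.*

(2) *Let $v(0)<x<v(\bar x)$.*

(a) *The infimum of $\tilde J(y)+xy$ over $y>0$ is attained at some $\hat y$.*

(b) *If $\hat Y=\hat Z\hat D/S^0$ solves* (3.2) *at $\hat y$, then $H^*=I(\hat y\hat Y_T)$ is the unique solution of the static problem. The dynamic problem has a solution, and every solution $X^*$ satisfies*

$$\hat Y_tX^*_t=E\Big[\hat Y_TH^*-\int_t^T\hat Z\hat D\,dB^{\hat Z}\,\Big|\,\mathscr F_t\Big],\qquad0\le t\le T. \tag{3.3}$$

*If moreover $\hat D_T>0$ a.s., then*

$$\frac{\hat Z_tX^*_t}{S^0_t}=E\Big[\frac{\hat Z_TH^*}{S^0_T}-\int_t^T\hat Z\,dB^{\hat Z}\,\Big|\,\mathscr F_t\Big],\qquad0\le t\le T. \tag{3.4}$$

(3) *If* (3.2) *has a solution for every $y>0$, then*

$$J(x)=\min_{y\ge0}[\tilde J(y)+xy],\quad x>v(0),\qquad\quad\tilde J(y)=\max_{x\ge v(0)}[J(x)-xy],\quad y>0.$$

**Remark 3.1.** These are all the conclusions of Theorem 5.1 in MP. Their Assumption 5.1(ii), on the integrability of $U(\bar x)$, is not needed.

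**Remark 3.2.** Condition (H2) holds if $\tilde X^0$ is bounded or predictable, and so in every model of Section 3 of MP. We use it only to know that two processes are locally bounded from below: the envelope $R$ above, and $X/S^0-x-\tilde X^0$ for $X\in\mathscr X_+(x)$. MP use both facts without comment in proving their Proposition 4.1.

The theorem fails if (H2) is omitted. Let $\mathscr F_t$ be trivial for $t<T$, let $\xi$ be standard exponential, and take

$$S^0=1,\qquad U(z)=(1+\xi)\log z,\qquad\tilde{\mathscr X}=\{(\xi+\theta(\xi-2))1_{t=T}:\theta\in\mathbb R\}.$$

Let $\tilde X^0$ correspond to $\theta=0$, so that $\tilde{\mathscr X}^0$ corresponds to $\theta\ge0$. Then $Z\in\mathscr P^0_{\rm loc}$ if and only if $E[Z_T\xi]\le2$, in which case $A^Z=0$. All the hypotheses of MP hold, with $v(0)=0$ and $v(\bar x)=\infty$.

By the definition of $\tilde U$, we have $\tilde J(y)+y\ge E[U(1+\xi)]$, and equality is attained with $y=1$, $Y=1$. So for $x=1$, assertion (2b) would make $1+\xi$ optimal, with value $1+E\log(1+\xi)\le1+\log2$. But $\theta=-1$ gives $X_T=3$ and the larger value $2\log3$.

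## 4. Proof of Theorem 3.1

The hypotheses of the theorem are in force in this section. Let $\mathscr W$ be the set of products $W=yZD$ with $y\ge0$, $Z\in\mathscr P^0_{\rm loc}$ and $D\in\mathscr D$, each taken together with its factors. Let $\mathscr W_+$ be the subset on which $W_T>0$ a.s. It is nonempty by (H0). Put

$$\eta=\frac{W_T}{S^0_T},\qquad c_x(W)=xW_0+E\int_0^TW\,dB^Z,\qquad\Phi_x(W)=E[\tilde U(\eta)]+c_x(W).$$

Then $\tilde J(y)+xy=\inf\{\Phi_x(W):W_0=y\}$. The number $c_x(W)$ is finite, and $\tilde U(\eta)\ge U(x_0)-x_0\eta\in L^1$. Hence $\Phi_x(W)>-\infty$, and $\Phi_x(W)$ is finite exactly when $\tilde U(\eta)\in L^1$.

**Lemma 4.1.** *For $X\in\mathscr X_+(x)$, $Z\in\mathscr P^0_{\rm loc}$ and $D\in\mathscr D$, the processes*

$$M=\frac{ZX}{S^0}-\int Z\,dB^Z,\qquad N=\frac{ZDX}{S^0}-\int ZD\,dB^Z$$

*are supermartingales starting at $x$. If $N$ is a martingale and $D_T>0$ a.s., then $M$ is a martingale.*

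**Proof.** By (H2), $V=X/S^0-x-\tilde X^0$ lies in $\tilde{\mathscr X}^0$. Therefore

$$M=xZ+Z(V-A^Z)+\Big(ZB^Z-\int Z\,dB^Z\Big)$$

is a local supermartingale. Since $M\ge-K^Z$, it is a supermartingale.

For $u\in(0,1)$, let $\tau_u=\inf\{t:D_t\le u\}$, with $\inf\emptyset=\infty$, and set

$$M^u_t=\frac{Z_tX_t}{S^0_t}1_{t<\tau_u}-\int_0^{t\wedge\tau_u}Z\,dB^Z\ \ge\ -K^Z.$$

This is $M_{t\wedge\tau_u}$ minus a nondecreasing process, so it is a supermartingale starting at $x$. Since $D$ is continuous, $D_t=\int_0^11_{t<\tau_u}\,du=\int_0^11_{t\le\tau_u}\,du$. Fubini's theorem gives

$$N=\int_0^1M^u\,du,$$

so $N$ is a supermartingale.

If $E[N_T]=x$, then $E[M^u_T]=x$ for almost every $u$. Moreover, $M^u_T=M_T$ on $\{D_T>u\}$, and $|M^u_T|\le|M_T|+2K^Z$. If $D_T>0$, letting $u\downarrow0$ through such values gives $E[M_T]=x$. □

**Lemma 4.2.** *For $x\in\mathbb R$ and $H$ with values in $[0,\infty]$, the following are equivalent:*

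(i) $H\in\mathscr C_+(x)$;

(ii) $E[\eta H]\le c_x(W)$ *for all* $W\in\mathscr W$;

(iii) $E[\eta H]\le c_x(W)$ *for all* $W\in\mathscr W_+$;

(iv) $v(H)\le x$.

**Proof.** Lemma 4.1 gives (i)⇒(ii), the implication (ii)⇒(iii) is trivial, and (iv)⇒(i) is Proposition 2.1. Assume (iii). Let $Q\in\mathscr P^0$ have density process $Z$, let $\tau\le T$ be a stopping time, and put $D^n_t=e^{-n(t-\tau)^+}$. Since $D^n_t\downarrow1_{t\le\tau}$,

$$E^Q\Big[\frac H{S^0_T}1_{\tau=T}\Big]\le c_x(ZD^n)\longrightarrow x+E\int_0^\tau Z\,dB^Z=x+E^Q[B^Q_\tau].$$

This is (iv). □

Together with $U(H)\le\tilde U(\eta)+\eta H$, the lemma gives weak duality:

$$J(x)\le\tilde J(y)+xy,\qquad x\ge v(0),\ y\ge0. \tag{4.1}$$

**Lemma 4.3.** *If $W^1\in\mathscr W$ and $W^2\in\mathscr W_+$, then $W=W^1+W^2\in\mathscr W_+$ and $c_x(W)\le c_x(W^1)+c_x(W^2)$.*

**Proof.** Write $W^i=y_iZ^iD^i$ and $y=y_1+y_2$. Almost every path of $W$ is bounded away from $0$. Define

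$$D=\exp\Big(\sum_i\int\frac{y_iZ^i_-}{W_-}\,dD^i\Big)\in\mathscr D,\qquad h^i=\frac{y_iD^i}{yD},\qquad Z=\sum_ih^iZ^i.$$

Then $W=yZD$. The $h^i$ are nonnegative, continuous and of finite variation, and $\sum_iZ^i_-\,dh^i=0$ by the choice of $D$. So for every semimartingale $V$, the product rule gives

$$d(ZV)=\sum_ih^i\,d(Z^iV). \tag{4.2}$$

Taking $V=1$ shows that $Z$ is a local martingale. The bounded process $A=\sum_i\int(W^i_-/W_-)\,dA^{Z^i}$ satisfies $Z_-\,dA=\sum_ih^iZ^i_-\,dA^{Z^i}$. By (4.2) and (2.2), it is a majorant for $Z$. Thus $Z\in\mathscr P^0_{\rm loc}$ and $A^Z\prec A$, that is,

$$W_-\,dA^Z\le\sum_iW^i_-\,dA^{Z^i}.$$

Integrate and take expectations. The left limits may then be dropped, because the integrators are predictable and the predictable projection of any element of $\mathscr W$ is its left limit. The remaining terms of $c_x$ are linear in $W$. □

**Lemma 4.4.** (a) *If $\tilde U(\eta)\in L^1$, then $\eta I(\lambda\eta)\in L^1$ for $\gamma<\lambda<1$, and $\tilde U(\lambda\eta)\in L^1$ for all $\lambda>0$.*

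(b) *The function $\tilde J$ is convex and less than $+\infty$ on $(0,\infty)$.*

(c) *If $v(0)<x<\infty$, then $\tilde J$ is finite on $(0,\infty)$, $\tilde J(0+)=\tilde J(0)$, and $\tilde J(y)+xy\to\infty$ as $y\to\infty$.*

**Proof.** (a) On $\{\eta>0\}$ put $z=I(\lambda\eta)$. If $z>x_0$, then

$$\lambda\eta z=zU'(z)\le\gamma U(z)+\Lambda\le\gamma\tilde U(\eta)+\gamma\eta z+\Lambda.$$

In all cases, therefore,

$$\eta I(\lambda\eta)\le\eta x_0+\frac{(\gamma\tilde U(\eta)+\Lambda)^+}{\lambda-\gamma}\in L^1.$$

By (3.1), $\tilde U(\lambda\eta)\in L^1$. Iteration and the monotonicity of $\tilde U$ extend this to all $\lambda>0$.

(b) By (a), $\tilde J<\infty$ on $(0,\infty)$. Let $W^1,W^2$ have positive initial values and finite $\Phi_0$. For $\theta\in(0,1)$, put $y=\theta W^1_0+(1-\theta)W^2_0$, and choose $W'\in\mathscr W_+$ with $W'_0=y$. For $\lambda\in(0,1)$, apply Lemma 4.3 twice to the sum $\lambda\theta W^1+\lambda(1-\theta)W^2+(1-\lambda)W'$. As $\tilde U$ is convex and nonincreasing,

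$$\tilde J(y)\le\theta\Phi_0(\lambda W^1)+(1-\theta)\Phi_0(\lambda W^2)+(1-\lambda)c_0(W').$$

The maps $\lambda\mapsto\Phi_0(\lambda W^i)$ are convex and finite on $(0,\infty)$, hence continuous. Let $\lambda\uparrow1$ and take infima over $W^1,W^2$ with the given initial values.

(c) Choose $\delta<x-v(0)$ as in Assumption 3.1(ii). For $k\ge\delta$, the variable $H_k=(kS^0_T)\wedge\bar x$ has $v(H_k)\le v(0)+k$. By Lemma 4.2 and (4.1),

$$\tilde J(y)\ge E[U(H_k)]-(v(0)+k)y.$$

The choice $k=\delta$ gives the first and last claims. Letting $y\downarrow0$ and then $k\uparrow\infty$ gives $\liminf_{y\downarrow0}\tilde J(y)\ge E[U(\bar x)]$ by monotone convergence. The matching upper bound follows from $\tilde U\le U(\bar x)$. □

**Lemma 4.5.** *Let $x\in\mathbb R$. Suppose that $\hat W\in\mathscr W$ satisfies $\Phi_x(\hat W)\le\Phi_x(W)$ whenever $W_0>0$, and put $\hat\eta=\hat W_T/S^0_T$. Then $H^*=I(\hat\eta)$ belongs to $\mathscr C_+(x)$ and is the unique solution of the static problem. Moreover,*

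$$E[\hat\eta H^*]=c_x(\hat W),\qquad J(x)=\Phi_x(\hat W). \tag{4.3}$$

**Proof.** The value $\Phi_x(\hat W)$ is finite, since $\tilde J(y)<\infty$ for some $y>0$. For $W\in\mathscr W_+$ and $\varepsilon>0$, Lemma 4.3 and (3.1) give

$$0\le\frac{\Phi_x(\hat W+\varepsilon W)-\Phi_x(\hat W)}\varepsilon\le c_x(W)-E[\eta I(\hat\eta+\varepsilon\eta)].$$

Let $\varepsilon\downarrow0$. Monotone convergence yields $E[\eta H^*]\le c_x(W)$. By Lemma 4.2, $H^*\in\mathscr C_+(x)$ and $E[\hat\eta H^*]\le c_x(\hat W)$.

For $\lambda\in(\gamma,1)$, inequality (3.1) also gives

$$0\le\frac{\Phi_x(\lambda\hat W)-\Phi_x(\hat W)}{1-\lambda}\le E[\hat\eta I(\lambda\hat\eta)]-c_x(\hat W),$$

where all terms vanish if $\hat W=0$. Let $\lambda\uparrow1$. By Lemma 4.4(a) and dominated convergence, $E[\hat\eta H^*]\ge c_x(\hat W)$.

Now for every $H\in\mathscr C_+(x)$,

$$E[U(H)]\le E[\tilde U(\hat\eta)+\hat\eta H]\le\Phi_x(\hat W).$$

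Both inequalities are equalities for $H^*$. Equality in the first forces $H=I(\hat\eta)$ a.s. □

**Proof of Theorem 3.1.** (1) By Proposition 2.1, $\bar x\in\mathscr C_+(x)$. Since $U\le U(\bar x)$, it is optimal, and $J(x)=\tilde J(0)$.

(2a) By Lemma 4.4, the function $\tilde J(y)+xy$ attains its minimum over $[0,\infty)$. If it did so at $0$, Lemma 4.5 with $\hat W=0$ would give $\bar x=I(0)\in\mathscr C_+(x)$. By Lemma 4.2, this contradicts $x<v(\bar x)$.

(2b) Lemma 4.5 applies to $\hat W=\hat y\hat Z\hat D$ and settles the static problem. Any $X^*\in\mathscr X_+(x)$ with $X^*_T\ge H^*$ solves the dynamic problem. Conversely, every solution has $X^*_T\wedge\bar x=H^*$ by uniqueness.

Form $M$ and $N$ from $X^*$, $\hat Z$ and $\hat D$. By Lemma 4.1 and (4.3),

$$x\ge E[N_T]\ge E\Big[\hat Y_TH^*-\int_0^T\hat Z\hat D\,dB^{\hat Z}\Big]=x.$$

So $N$ is a martingale and $\hat Y_TX^*_T=\hat Y_TH^*$, which gives (3.3). If $\hat D_T>0$, then $\hat Z_TX^*_T=\hat Z_TH^*$, and $M$ is a martingale by Lemma 4.1. This gives (3.4).

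(3) We must show that equality is attained in (4.1). Fix $x>v(0)$. If $x\ge v(\bar x)$, equality holds at $y=0$ by (1). Otherwise it holds at $\hat y$ by (4.3).

Now fix $y>0$. Since the dual infimum is attained at every positive argument, the convex function $\tilde J$ is finite on $(0,\infty)$. Let $-x$ be a subgradient at $y$, and let $(\hat Z,\hat D)$ solve (3.2) at $y$. Then Lemma 4.5 applies to $\hat W=y\hat Z\hat D$ and gives $J(x)=\tilde J(y)+xy$. It also shows that $\mathscr C_+(x)\ne\emptyset$, so $x\ge v(0)$ by Lemma 4.2. □

## Appendix. Optional decomposition under condition (2.1)

This appendix is needed only when the term $-\mathscr I$ in (2.1) cannot be dropped. It does not involve $U$.

Let $\mathscr S$ consist of the elements of $\tilde{\mathscr X}^0-\mathscr I$ that are locally bounded from below. A càdlàg process null at $0$ is locally bounded from below exactly when its jumps are. So by (2.1), $\mathscr S$ is stable under predictable convex combinations. Each $Q\sim P$ has the same majorants for $\mathscr S$ as for $\tilde{\mathscr X}^0$, and $\mathscr S-\mathscr I=\tilde{\mathscr X}^0-\mathscr I$.

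It remains to check the closure hypothesis of Theorem 2.1. We adapt the maximality argument of Delbaen and Schachermayer (1994, Section 4). The semimartingale topology is given by the subadditive functional

$$\|G\|=\sup_{\zeta\text{ predictable},\ |\zeta|\le1}E\Big[1\wedge\sup_t\Big|\int_0^t\zeta\,dG\Big|\Big].$$

**Lemma A.1.** *If $G^n\in\mathscr S$, $G^n\ge-c$ and $\|G^n-G\|\to0$, then $G\in\mathscr S$.*

**Proof.** Pass to a subsequence that converges uniformly a.s. Then $L_t=c+\sup_n\sup_{s<t}|G^n_s|$ is finite, nondecreasing and left-continuous, and $\Delta G^n\ge-L$. Let $\mathscr K$ be the closure of $\mathscr K_0=\{F\in\mathscr S:\Delta F\ge-L\}$. It contains $G$ and is stable under predictable convex combinations.

Fix $Q\in\mathscr P^0$ and $k>c$. Stop $F\in\mathscr K_0$ when first $F<-k$ or $L>k$. The stopped process is at least $-2k$, so its terminal $Q$-expectation is at most $\|A^Q_T\|_\infty$. Hence, for $r>0$,

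$$Q(F_T>r)\le Q(\inf_tF_t\le-k)+Q(L_T>k)+\frac{2k+\|A^Q_T\|_\infty}r. \tag{A.1}$$

This extends to $\mathscr K$ by approximation. So if the infima of a subset of $\mathscr K$ are bounded in probability, its terminal values are too.

Choose $G=F^0\prec F^1\prec\cdots$ in $\mathscr K$ so that $E[\arctan F^{n+1}_T]$ is within $2^{-n}$ of its supremum over $\{F\in\mathscr K:F^n\prec F\}$. By (A.1), the differences $F^n-G$ converge in variation. The limit $F$ of the $F^n$ is then a $\prec$-maximal element of $\mathscr K$ with $G\prec F$. It suffices to show that $F\in\tilde{\mathscr X}^0$.

Take $V^n\in\tilde{\mathscr X}^0$ and $C^n\in\mathscr I$ with $V^n-C^n\in\mathscr K_0$ and $\sum_n\|V^n-C^n-F\|<\infty$. If $\|C^n\|=E[1\wedge C^n_T]$ tends to $0$ along a subsequence, the closedness of $\tilde{\mathscr X}$ finishes the proof. Otherwise we may assume that $\|C^n\|\ge\delta>0$ for all $n$.

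We have $V^n-C^n+(1\wedge C^n)\in\mathscr K_0$, and the martingale parts of the bounded increasing processes $1\wedge C^n$ are bounded in $L^2$. By taking forward convex combinations and a subsequence, we obtain $\Gamma^n\in\mathscr I$, with Doob–Meyer decompositions $\Gamma^n=M^n+A^n$, such that:

* $\Gamma^n\le1$ and $E[\Gamma^n_T]\ge\delta$;
* $M^n$ converges to a martingale $M$, in $L^2$ and uniformly a.s.;
* $F+M+A^n+\rho^n\in\mathscr K$, where $\sum_n\|\rho^n\|<\infty$.

The least $\prec$-upper bound of $A^n,\dots,A^m$ is $A^{n,m}=\sum_{j=n}^m\int1_{\Pi_j}\,dA^j$ for a suitable predictable partition $(\Pi_j)$. Hence

$$F+M+A^{n,m}+\rho^{n,m}\in\mathscr K,\qquad\rho^{n,m}=\sum_{j=n}^m\int1_{\Pi_j}\,d\rho^j.$$

For $0<\lambda\le1$ we have $\|\lambda\rho^{n,m}\|\le\sum_{j\ge n}\|\lambda\rho^j\|$. The right side tends to $0$ as $\lambda\to0$, so the variables $\sup_t|\rho^{n,m}_t|$ are bounded in probability. By (A.1), $A^{n,m}$ increases in $m$ to a finite process $A^{n,\infty}$. These processes decrease in $n$, for $\prec$, to a process $A$. Both limits hold in variation, and $\sup_m\|\rho^{n,m}\|\to0$. Thus $F+M+A\in\mathscr K$.

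Finally, $\Gamma^n\prec M^n+A^{n,\infty}$. Therefore $M+A\in\mathscr I$ and $(M+A)_T\ge\limsup_n\Gamma^n_T$. The last variable has expectation at least $\delta$, which contradicts the maximality of $F$. □
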